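# Realizable Reinforcement Learning with Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits reduce to regression whenever the predictor class is realizable. We prove a counterpart for online reinforcement learning. Suppose that a class of bounded eluder dimension contains the action-value functions of some policy and of its one-step deviations. Our algorithm matches that policy using polynomially many episodes and regression calls, each involving a single time step. The transitions may be stochastic and the class may be nonlinear and nonconvex. We need neither a simulator nor closure under Bellman backups. The main oracle is weighted least squares with predictions clipped to an interval. We also show that clipping is essential: if this oracle is replaced by ordinary weighted least squares, every algorithm needs exponentially many episodes or calls.

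## 1 Introduction

We study whether online reinforcement learning can be reduced to regression. A learner interacts with an unknown Markov decision process (MDP) in episodes of $H$ steps and seeks a policy with high total reward. For $H=1$ this is the contextual bandit problem. Foster et al. (2018) approached it with two ingredients, a class containing the true reward function and a least-squares oracle for that class. They asked whether these suffice for optimal regret, and the answer is yes (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

For $H>1$, algorithms for general value classes are mostly of two kinds. *Globally optimistic* methods optimize jointly over the predictors of all $H$ steps (Jiang et al., 2017; Jin et al., 2021), and standard supervised oracles do not implement this search (Dann et al., 2018). *Bonus-based* methods fit one step at a time. However, they assume that the class contains the Bellman backup of every bounded function, so that their own bonuses can be fit (Wang et al., 2020; Kong et al., 2021; Agarwal et al., 2023).

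The direct analogue of the bandit assumption asks only that the class contain true value functions. The optimal one alone is not enough (Weisz et al., 2022), so the standard assumption is *all-policy realizability*. With linear features, it permits polynomial sample complexity (Weisz et al., 2023) and a reduction to cost-sensitive classification (Mhammedi, 2024). It permits polynomial time given deterministic transitions (Ke et al., 2026), resets (Yin et al., 2022), or data with good coverage (Zheng, 2026). These arguments all use linear algebra. For nonlinear classes, Mhammedi et al. (2024) use resets. Linear Bellman completeness, a different assumption, also has efficient algorithms (Golowich and Moitra, 2024; Fan, 2026).

This paper gives a reduction for general classes in the ordinary online model. In Section 3 we describe an algorithm that acts greedily on an upper quantile of an ensemble of perturbed regression fits. In Section 4 we prove that it finds a near-optimal policy at polynomial cost under all-policy realizability and bounded eluder dimension. More generally, it competes with any policy whose one-step deviations are approximately realizable, even if the optimal value function is outside the class.

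Section 4 also shows that the oracle of Foster et al. (2018) does not suffice for this task. There are instances that take exponentially many calls to weighted least squares, but only polynomially many once predictions can be clipped.

## 2 Preliminaries

The MDP has disjoint layers of states $\mathcal X_1,\dots,\mathcal X_H$ and actions $\mathcal A=\{1,\dots,K\}$. An episode starts at a random $x_1$. At step $h$ the learner chooses $a_h$, receives $r_h\in[0,1]$, and moves to a random $x_{h+1}$. We write $z=(x,a)$.

A randomized Markov policy $\pi$ has action values $Q_h^\pi$, state values $V_h^\pi$, and expected total reward $J(\pi)$, all normalized to $[0,1]$. The learner may also run mixtures of such policies. It has classes $\mathcal F_h$ of functions $\mathcal X_h\times\mathcal A\to[0,1]$, which we take to be compact under pointwise convergence so that minima are attained. We assume measurability throughout.

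**Definition 1 (Local realizability).** A Markov policy $\pi^\circ$ is *$\zeta$-locally realizable* if, for every $h$ and every $\pi$ that agrees with $\pi^\circ$ outside layer $h+1$, some $f\in\mathcal F_h$ has $\|f-Q_h^\pi\|_\infty\le\zeta$.

Under all-policy realizability, every policy is $0$-locally realizable. Unlike Bellman completeness, the condition is preserved when the classes are enlarged.

Let $\mathcal G_h=\{f-f':f,f'\in\mathcal F_h\}$. A pair $z$ is *$\alpha$-independent* of a list $Z$ if some $g\in\mathcal G_h$ has $\sum_{z'\in Z}g(z')^2\le\alpha^2<g(z)^2$. We are given integers $d(\alpha)\ge1$ that bound, in each layer, the length of any sequence of pairs each $\alpha$-independent of its predecessors. The eluder dimension (Russo and Van Roy, 2013) is such a bound.

**Regression oracle.** Write $[v]_l^u=\min\{u,\max\{l,v\}\}$ and $v_+=\max\{v,0\}$. Given examples $(w_i,z_i,y_i,l_i,u_i)$ with $w_i\ge0$ and $l_i\le u_i$, the *clipped least-squares oracle* returns
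$$\arg\min_{f\in\mathcal F_h}\ \sum_i w_i\big([f(z_i)]_{l_i}^{u_i}-y_i\big)^2 .$$
Ordinary weighted least squares is the case $[l_i,u_i]=[0,1]$.

**Novelty test.** Like bonus-based methods, we must recognize pairs whose values the data leave undetermined. Given a scale $\alpha$ and a list $Z$, a *novelty test* flags some pairs, subject to two requirements:

- **(N1)** If $z$ is not flagged, every $g\in\mathcal G_h$ with $\sum_{z'\in Z}g(z')^2\le\alpha^2/2$ has $|g(z)|\le3\alpha$.
- **(N2)** A sequence in which each pair is flagged given its predecessors has length at most $d(\alpha)$.

Section 3.1 builds such a test from ordinary least squares over $\mathcal G_h$. Oracles and tests are deterministic.

## 3 Algorithms

The difficulty is that targets containing exploration bonuses need not be realizable, so a least-squares fit to them can lose optimism. We do not try to fit them. We seek functions $U_h$ that dominate the true values on almost all exploratory data, and whose Bellman errors are small on average along their own greedy trajectories.

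The algorithm runs in epochs. It keeps a list $\Psi$ of exploratory policies, as in Agarwal et al. (2020), and a list $Z_h$ of pairs for each layer. A pair in layer $h$ is *novel* if the test at scale $\tau$ flags it given $Z_h$. Let $\nu_h$ be the law of $(x_h,a)$, where $x_h$ is reached by a uniformly chosen member of $\Psi$ and $a$ is uniform. Parameters are set in Section 4.

**Algorithm 1 (RegRL).** Start with $\Psi$ containing the uniform policy and with every $Z_h$ empty. Repeat:

1. Obtain a policy $\bar\pi$ from Algorithm 2 and run it for $n$ fresh episodes.
2. If no novel pair is visited, return $\bar\pi$.
3. Otherwise append one visited novel pair to its list $Z_h$, and append $\bar\pi$ to $\Psi$.

Within an epoch, each layer has an online learner that maintains a distribution over $\mathcal F_h$ and receives gain functions. Let $\psi(v)=[v/\tau]_0^1$.

**Algorithm 2 (QuantileFit).** Restart the $H$ learners. In rounds $t=1,\dots,N$:

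1. For each $h$, independently draw $f_{h,1},\dots,f_{h,B}$ from learner $h$. Set $U_h(z)=1$ if $z$ is novel. Otherwise let $U_h(z)$ be the largest $u$ with
$$\frac1B\sum_{i=1}^B\psi(f_{h,i}(z)-u)=\kappa. \tag{1}$$
Let $V_h(x)=\max_aU_h(x,a)$ and $V_{H+1}=0$. Let $\pi_t$ be greedy for $U$.
2. Let $W_h(z)$ be the $L$-th smallest value taken by $U_h(z)$ in earlier *repair* rounds, or $1$ if there were fewer than $L$ such rounds. Use $n'$ fresh episodes to estimate
$$\Delta_t=\sum_h\mathbb E_{\nu_h}(W_h-U_h)_+ .$$
3. **Repair**, if the estimate exceeds $2\theta$. For each $h$, draw $z\sim\nu_h$ and give learner $h$ the gain
$$f\mapsto\big(\min\{f(z)-\tau,\,W_h(z)\}-U_h(z)\big)_+ .$$
4. **Roll out**, otherwise. Run $\pi_t$ once and set $\delta_h=r_h+V_{h+1}(x_{h+1})+8\tau-U_h(z_h)$. Give learner $h$ the zero gain if $z_h$ is novel, and otherwise the gain
$$f\mapsto\psi\big(f(z_h)-U_h(z_h)\big)\,\delta_h .$$

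After $T$ rollouts, stop and return the uniform mixture of their policies. If the rounds run out first, return any policy.

Equation (1) makes $U_h\in[-\tau,1]$ a smoothed upper $\kappa$-quantile. A rollout rewards or penalizes the predictors above this quantile according to the observed Bellman error. A repair promotes them without looking at rewards. The ceiling $W_h$ limits the total promotion at each pair, which is what makes repairs affordable. The quantile rule is related to apple tasting (Helmbold et al., 2000) and defensive forecasting (Vovk et al., 2005).

### 3.1 Efficient Computation

The novelty test adapts the width computations of Foster et al. (2018) and Kong et al. (2021).

**Lemma 1.** A novelty test can be implemented with $O(1/\alpha)$ calls to ordinary least squares over $\mathcal G_h$.

Every gain above is a *ramp*, meaning a map $\gamma(f)=w([f(z)]_l^u-l)$ with $-1\le l\le u\le2$, $|w|\le3/\tau$, and $|w|(u-l)\le3$. Ramps can be learned online with the offline oracle.

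**Theorem 1.** For each $\eta\in(0,1)$ there is an online learner whose distributions $p_s$ satisfy, for every sequence of ramps, every $t$, and every $f\in\mathcal F_h$,
$$\sum_{s\le t}\big(\gamma_s(f)-\mathbb E_{f'\sim p_s}\gamma_s(f')\big)\le\eta t+C .$$
Here $C$ is polynomial in $1/\eta$, $1/\tau$, and $d(\eta\tau/18)$. A draw from $p_s$ takes one clipped least-squares call, and an update takes one novelty test.

The proof, in Appendix A.1, combines perturbations on a separator set (Syrgkanis et al., 2016) with the stability argument of Agarwal et al. (2019). The separator is grown online.

## 4 Learning Guarantees

We first show why the oracle clips. In the next result the learner has unlimited computation, but accesses the classes only through oracles. Calls made by its output policy count toward its budget.

**Theorem 2 (Bad instance for ordinary least squares).** There is a constant $c>0$ such that, for all large $H$, there is a distribution over MDPs, classes, and oracles with the following properties.

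1. Every instance has $K=8H$ and optimal value $1/2$, and satisfies all-policy realizability. The bound $d(\alpha)=O(H^{11})$ holds at every scale, for both the eluder dimension and the supplied novelty test.
2. Consider any learner that uses at most $2^{cH}$ episodes, novelty tests, and calls to exact weighted least squares over the $\mathcal F_h$. Its output has expected value at most $2^{-cH}$.

Golowich et al. (2024) separate reinforcement learning from realizable regression in block MDPs, and Rohatgi and Foster (2025) study which oracles that model requires. Theorem 2 holds for small eluder dimension, and its oracle solves arbitrary misspecified problems exactly. The proof is in Appendix A.2.

We now set the parameters. For a target accuracy $\epsilon\in(0,1]$, let
$$\tau=\frac1{\lceil13H/\epsilon\rceil},\qquad \tau'=\frac{\tau}{\sqrt{2d(\tau)}},\qquad M=Hd(\tau)+1,\qquad n=\Big\lceil\frac{\log(10M)}\tau\Big\rceil,$$
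$$\beta=\frac{\tau'^2}{60MHn\,d(\tau')},\qquad\theta=\frac{\beta}{16MK},\qquad\kappa=\frac{\theta\tau}{12H},\qquad\eta=\frac{\kappa\theta}{36H}.$$
With $C$ from Theorem 1, let
$$L=\Big\lceil\frac{3C}\kappa+\frac{1000H\log(30M)}{\theta\kappa^2}\Big\rceil,\qquad T=\frac{3L}\tau,\qquad N=\Big\lceil\frac{5HL}\theta\Big\rceil,$$
$$B=\lceil5\eta^{-2}\log(120MNHK)\rceil,\qquad n'=\lceil2H^2\theta^{-2}\log(60MN)\rceil .$$

**Theorem 3 (Main result).** Let $\pi^\circ$ be $\zeta$-locally realizable with $\zeta\le\sqrt\beta/4$. With probability at least $2/3$, Algorithm 1 returns a policy $\hat\pi$ with
$$J(\hat\pi)\ge J(\pi^\circ)-\epsilon .$$
The numbers of episodes, oracle calls, predictor evaluations, and arithmetic operations are polynomial in $H$, $K$, $1/\epsilon$, $d(\tau)$, $d(\tau')$, and $d(\eta\tau/18)$.

In particular, suppose $d(\alpha)=\lceil d_0\alpha^{-p}\rceil$ for a constant $p\ge0$. Then these costs and $1/\beta$ are polynomial in $d_0$, $H$, $K$, and $1/\epsilon$.

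Under all-policy realizability we may take $\pi^\circ$ to be optimal. For confidence $1-\delta$ and accuracy $2\epsilon$, repeat the algorithm $O(\log(1/\delta))$ times and compare the outputs by rollouts.

**Discussion.** The proof, in Appendix A.3, must stop small failures of optimism from growing exponentially with the horizon. We split the shortfall at a state into two parts.

- The first part is a loss that a policy could incur by choosing a worse action. Its backup is approximately a difference of two members of $\mathcal F_h$, so it is small at *every* pair that is not novel.
- The second part is common to all actions. It passes backward along the learner's own trajectories with no change of measure.

Weisz et al. (2023) observed, in the linear case, that functions dominated by the range of action values have realizable backups. Their algorithm and that of Mhammedi (2024) estimate this range using ellipsoids. Here the range appears only in the analysis.

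Neither hypothesis of Theorem 3 can simply be dropped. Realizability of $Q^\star$ alone allows exponential lower bounds for linear classes with polynomially many actions (Weisz et al., 2022). Without the eluder bound, one can hide a reward at a single leaf of a binary tree (Krishnamurthy et al., 2016). In that tree, every action-value function at a given layer is a multiple of one indicator.

**Special classes.** Linear and generalized linear classes have $d(\alpha)$ logarithmic in $1/\alpha$ (Russo and Van Roy, 2013). Because Theorem 3 allows polynomial growth, it also covers nonparametric classes such as Lipschitz functions in fixed dimension. No separate bound on covering numbers is needed. On the instances of Theorem 2, the cost is polynomial in $H$ and $1/\epsilon$.

## 5 Conclusion and Discussion

For classes of bounded eluder dimension, realizable reinforcement learning reduces to regression on one layer at a time. Given a novelty test, clipped least squares suffices and ordinary least squares does not. Our polynomials have large degree, and we make no claim of practicality. Several questions remain.

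- Can the reduction achieve square-root regret?
- Clipped least squares is nonconvex even for linear predictors. For which classes is a convex surrogate enough?
- Our novelty test uses regression over differences. Can that oracle be removed? Does Theorem 2 survive when the learner has unrestricted access to it?

## Appendix A: Proofs

### A.1 Proofs from Section 3.1

**Proof of Lemma 1.** For each $y\in\{3\alpha,4\alpha,\dots,\lceil1/\alpha\rceil\alpha\}$, minimize
$$\sum_{z'\in Z}g(z')^2+(g(z)-y)^2$$
over $\mathcal G_h$. Flag $z$ if some minimum is at most $\alpha^2$. The minimizer then has $g(z)\ge2\alpha$ and witnesses $\alpha$-independence, which gives (N2).

Now suppose $\sum_Zg^2\le\alpha^2/2$ and $|g(z)|>3\alpha$. By symmetry of $\mathcal G_h$ we may assume $g(z)>0$. The grid point nearest to $g(z)$ gives an objective of at most $3\alpha^2/4$, so $z$ is flagged. This proves (N1). ∎

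**Proof of Theorem 1.** Put $\omega=\eta\tau/18$, $D=d(\omega)$, and $\Xi=(84D/(\omega^2\eta))^2$.

*The learner.* It keeps its own list $Z$, initially empty. When a ramp arrives at a pair flagged at scale $\omega$, it appends the pair and forgets all ramps so far. This happens at most $D$ times, and those rounds cost at most $3D$ in total. They split the other rounds into at most $D+1$ phases, each with a fixed $Z$.

Let $\Gamma_t$ be the sum of the current phase's ramps through round $t$. To draw from $p_t$, sample $\xi$ uniformly from $[0,\Xi]^Z$ and output an $f_t^\xi$ that maximizes
$$\Gamma_{t-1}(f)+\sum_{z\in Z}\xi_zf(z) \tag{2}$$
to within $1$.

Up to a constant, (2) has the form $\sum_iw_ic_i(f)$ with $c_i(f)=[f(z_i)]_{l_i}^{u_i}\in[-1,2]$. If all $w_i$ vanish, any predictor will do. Otherwise let $Y=2\sum_i|w_i|$, and call the oracle with weights $|w_i|/(2Y)$ and labels $Y\operatorname{sign}(w_i)$. Its objective is a constant, minus $\sum_iw_ic_i(f)$, plus a term in $[0,1]$. So one call suffices.

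*Stability.* Let $\tilde f_t^\xi$ exactly maximize (2) with $\Gamma_t$ in place of $\Gamma_{t-1}$. A ramp varies by at most $3$, so both $f_t^\xi$ and $\tilde f_t^\xi$ maximize (2) to within $3$.

Fix $z\in Z$ and $s>0$. Suppose $f$ is such an approximate maximizer at $\xi$, and $f'$ is one at $\xi+s\mathbf e_z$. Adding the two optimality inequalities gives $f(z)\le f'(z)+6/s$. Hence
$$\max\{f_t^\xi(z),\tilde f_t^\xi(z)\}\le\min\{f_t^{\xi+s\mathbf e_z}(z),\tilde f_t^{\xi+s\mathbf e_z}(z)\}+6/s .$$
Shifting $\xi$ by $s\mathbf e_z$ changes its law by at most $s/\Xi$ in total variation. Taking $s=\sqrt\Xi$ yields
$$\mathbb E|f_t^\xi(z)-\tilde f_t^\xi(z)|\le7/\sqrt\Xi .$$

By Markov's inequality, $\sum_Z(f_t^\xi-\tilde f_t^\xi)^2\le\omega^2/2$ except with probability $14D/(\omega^2\sqrt\Xi)=\eta/6$. In that case (N1) bounds the difference of the two predictors at the pair of $\gamma_t$ by $3\omega$. Therefore
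$$\mathbb E\big[\gamma_t(\tilde f_t^\xi)-\gamma_t(f_t^\xi)\big]\le\frac3\tau\cdot3\omega+3\cdot\frac\eta6=\eta .$$

*Regret.* Fix $\xi$ and treat the perturbation as an initial gain with values in $[0,D\Xi]$. The standard be-the-leader induction gives $\sum_s\gamma_s(\tilde f_s^\xi)\ge\sum_s\gamma_s(f)-D\Xi$ on every prefix of a phase. Summing over phases proves the claim with $C=(D+1)D\Xi+3D$. ∎

### A.2 Proof of Theorem 2

We take $H$ large and call a quantity *negligible* if it is $2^{-\Omega(H)}$. The idea is to make survival uncorrelated with the true values and with their squares. These are the only statistics on which squared loss depends.

**The instance.** Each layer has a set $X$ of $2^H$ live states and one dead state. Actions are pairs $a=(i,s)\in\{1,\dots,H\}\times\{\pm1\}^3$. A *label* $\ell$ is either $\bot$ (inert) or a pair $(i',s')$ of the same form (active). For an active label, write $e_j=s_js_j'$. Define $t(\ell,a)$ and $p(\ell,a)$ as follows.

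| Label | $t(\ell,a)$ | $p(\ell,a)$ |
|---|---|---|
| active, $i'=i$ | $(5+e_1+e_2+e_3)/8$ | $(7+e_1e_2e_3)/8$ |
| active, $i'\ne i$ | $7/8$ | $7/8$ |
| inert | $0$ | $7/8$ |

Then $t\le p$, and $t$ takes six values. On active labels $t\ge1/4$, and each active label has an action with $t=1$.

For a uniformly random active label and any actions $a,a'$,
$$\mathbb E\,t(\ell,a)=\frac78-\frac1{4H},\qquad\mathbb E\Big[\Big(p(\ell,a)-\frac78\Big)t(\ell,a')^k\Big]=0\quad(k=0,1,2). \tag{3}$$
The second identity holds because $e_1e_2e_3$ is orthogonal to all polynomials of degree at most two in $s'$.

Let $P_h$ give a uniformly random active label with probability $\rho_h=\frac12(1-\frac2{7H})^{h-1}\in[\frac13,\frac12]$, and $\bot$ otherwise. In layer $h$, draw a true labeling $\sigma_h^\star$ of $X$ and $R=\lceil e^{H^9}\rceil$ *decoy* labelings, with all entries independent from $P_h$. Put $t_\sigma(x,a)=t(\sigma(x),a)$, with value zero at the dead state. Let
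$$\mathcal F_h=\{b\,t_\sigma:\ b\in[0,1],\ \sigma\text{ is the true labeling or a decoy}\}.$$
The regression oracle breaks ties in favor of decoys.

The initial state is a uniformly random active or inert state under $\sigma_1^\star$, each with probability $1/2$. From a live state with true label $\ell$, action $a$ leads to a uniformly random active state with probability $t(\ell,a)$, to a uniformly random inert state with probability $p(\ell,a)-t(\ell,a)$, and to the dead state otherwise. Dead states lead to dead states. The only reward is a Bernoulli variable with mean $t_{\sigma_H^\star}(z_H)$ at step $H$.

Inert and dead states have value zero. Hence every $Q_h^\pi$ is a multiple $b\,t_{\sigma_h^\star}$ with $b\in[0,1]$, and the optimal value is $1/2$.

**The novelty test and the eluder dimension.** Put $L_0=H^{10}$. Given a set $Y$ of $L_0$ live states, form a graph on the $R+1$ labelings together with the all-inert labeling. Join two vertices if their active sets differ on at most $1024$ states of $Y$. A random labeling is adjacent to a fixed one with probability at most
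$$2L_0^{1024}(2/3)^{L_0-1024}\le e^{-L_0/3}.$$

If $6H$ vertices are non-isolated, the graph contains a forest with $3H$ edges. Root each tree, using the all-inert labeling as a root if it occurs, and expose labelings from the roots outward. A union bound shows that such a forest exists for some $Y$ with probability at most
$$2^{HL_0}(R+2)^{6H}e^{-HL_0},$$
which is negligible. So we may assume that every $Y$ has fewer than $6H$ non-isolated vertices.

At every scale, the test flags a live pair $z\notin Z$ if one of the following holds:

- **(a)** $Z$ contains fewer than $L_0$ distinct live states.
- **(b)** Some labeling is active at $z$ and at fewer than $80$ pairs of $Z$.
- **(c)** The active sets of two different labelings $\sigma,\sigma'$ differ on at most $1024$ pairs of $Z$, and $(t_\sigma,t_{\sigma'})$ takes a value at $z$ that it does not take on $Z$.

Every $\alpha$-independent pair is flagged. To see this, let $g=b\,t_\sigma-b't_{\sigma'}$ be a witness. We may assume $b\ge b'$, with $b'=0$ if the two labelings are the same one. Then $b>\alpha$.

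If $b'>b/8$, then $|g|>\alpha/32$ wherever exactly one labeling is active. Also $|g|\le\alpha<|g(z)|$ on $Z$. So (c) holds.

If $b'\le b/8$, then $|g|>\alpha/8$ wherever $\sigma$ is active, so $Z$ has fewer than $64$ such pairs. If $\sigma$ is active at $z$, then (b) holds. Otherwise $\sigma'$ is active at $z$ and $b'>\alpha$. Then fewer than $16$ pairs of $Z$ have only $\sigma'$ active, and (b) holds for $\sigma'$. This proves (N1).

In a sequence of flagged pairs, (a) applies at most $KL_0$ times. After that, let $Y$ be the first $L_0$ live states of the sequence. Every labeling used in (b) or (c) is non-isolated for $Y$. Each serves at most $80$ times in (b), and each pair of them serves at most $36$ times in (c). So the sequence has length $O(H^{11})$. This proves (N2) and the eluder bound.

**What the learner sees.** Count a run of the output policy as one more episode, and let $q=2^{cH}+1$. Consider a *blind* experiment, in which rewards are reported as zero and all calls are answered from the decoys alone. It agrees with the real experiment until a reward is nonzero or an answer differs.

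Now modify the blind experiment. Whenever an active or inert state is needed, draw a uniformly random state of $X$ and give it a fresh label from $P_h$, conditioned on the required status. When we stop, give the unvisited states independent labels from $P_h$. Call this the *ideal* experiment.

In the blind experiment, except with probability $O(q^2H2^{-H})$ plus a negligible term, no live state is visited twice and the numbers of active and inert states are within a factor $1\pm2^{-H/3}$ of their means. On that event the likelihood ratio between the two experiments is $1\pm O(qH2^{-H/3})$. So for small $c$, their joint laws of labels and transcript, up to any given call or episode, are at negligible total variation distance.

In the ideal experiment, (3) shows that each step is survived with probability $7/8$, whatever the action and the current status. By induction, the label on arrival at a live state in layer $h$ has law $P_h$ given the transcript. An episode therefore earns a reward with probability at most $(7/8)^H$.

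Given the transcript and the decoys, the true labels in layer $h$ are independent. Each has law $P_h$, possibly reweighted by $p(\cdot,a)$ or by $1-p(\cdot,a)$. Call this product law $P'$, and write $P=P_h^X$. By (3), the probability of being active and all expectations of $t(\cdot,a')$ and $t(\cdot,a')^2$ agree under $P$ and $P'$. Every nonzero atom of either marginal has mass at least $p_0=1/(28H)$.

A novelty answer can differ only if $Z$ has at least $L_0$ live states and the true labeling is non-isolated for the first $L_0$ of them. This has probability at most $(R+1)e^{-L_0/3}$ under $P'$.

**Regression calls.** Fix a call and a multiplier $b>0$. Up to a constant, the loss of $b\,t_\sigma$ is $-bS_b(\sigma)$, where $S_b(\sigma)=\sum_{x\in X}s_x(\sigma(x))$. Here $s_x(\ell)$ is the centered version of
$$\sum_{i:\,x_i=x}w_i\big(2y_it(\ell,a_i)-b\,t(\ell,a_i)^2\big).$$
It is affine in $b$ and has mean zero under both $P$ and $P'$. We claim that, except with negligible probability over $\sigma^\star\sim P'$,
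$$P\{\sigma:S_b(\sigma)\ge S_b(\sigma^\star)\}\ge e^{-H^8}\quad\text{for all }b\in(0,1]. \tag{4}$$

We split the sum into large and small terms, as in Montgomery-Smith (1990). Let $v_x^2=\mathbb E_Ps_x^2$. Then $|s_x|\le v_x/\sqrt{p_0}$ and $\max s_x\ge p_0v_x$. Let $I$ hold the $m=H^7$ states with largest $v_x$, and let $v_I=\min_{x\in I}v_x$. Let $S'$ be the part of the sum outside $I$, and let $v^2$ be its variance under $P$. Put $u=H^2$.

The range of $b$ splits into $2^{O(H)}$ intervals and points, on each of which $I$ and the signs of all $s_x(\ell)$ are constant. On each piece, both of the following hold except with probability $e^{-\Omega(H^3)}$.

- At least $p_0m/2$ states of $I$ have $s_x(\sigma^\star(x))\le0$. Each state does so with probability at least $p_0$, so this follows from Hoeffding's inequality.
- $|S'(\sigma^\star)|\le uv$. The functions $S'$ lie in a space of dimension at most two. Apply Hoeffding's inequality to a basis that is orthonormal under $P$, and then apply Cauchy–Schwarz.

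With $A=\sum_{x\in I}\max s_x$, it follows that for all $b$,
$$S_b(\sigma^\star)\le A-p_0^2mv_I/2+uv .$$
Under $P$, the terms in $I$ sum to $A$ with probability at least $p_0^m$, independently of $S'$. There are two cases.

If $v\le(u+2)v_I/\sqrt{p_0}$, then $S_b(\sigma^\star)\le A-2v$ for large $H$. Chebyshev's inequality gives $P(S'\ge-2v)\ge3/4$.

Otherwise let $\lambda=(u+2)/v$, so that $|\lambda s_x|\le1$ outside $I$. Reweight each such coordinate of $P$ by $1+\lambda s_x$ to obtain a product law $\tilde P$. Under $\tilde P$, the sum $S'$ has mean $(u+2)v$ and variance at most $2v^2$, so $\tilde P(S'\ge uv)\ge1/2$. Also $\mathbb E_P(d\tilde P/dP)^2\le e^{(u+2)^2}$. Cauchy–Schwarz gives $P(S'\ge uv)\ge e^{-(u+2)^2}/4$.

In both cases the probability in (4) is at least $p_0^me^{-(u+2)^2}/4\ge e^{-H^8}$, which proves the claim.

The sets in (4) are halfspaces in the coordinates $(t_\sigma,t_\sigma^2)\in\mathbb R^{2K|X|}$, so they belong to a family of VC dimension $k=2^{O(H)}$. We use the ε-net theorem of Haussler and Welzl (1987). It states that $O(\varepsilon^{-1}(k\log(1/\varepsilon)+\log(1/\delta)))$ independent draws meet every set of measure at least $\varepsilon$ in such a family, with probability $1-\delta$.

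So, except with negligible probability, the decoys meet every halfspace of measure at least $e^{-H^8}$. Then (4) says that for each $b$ some decoy fits at least as well as the true labeling. The real oracle therefore gives the blind answer.

Each call or episode thus separates the real and blind experiments with negligible probability. For small $c$, a union bound shows that the final episode earns a reward with probability at most $2^{-cH}$. Conditioning the instance on the structural events above preserves this bound after decreasing $c$. ∎

### A.3 Proof of Theorem 3

Write $Q_h=Q_h^{\pi^\circ}$ and $V_h^\circ=V_h^{\pi^\circ}$, and fix $f_h^\circ\in\mathcal F_h$ within $\zeta$ of $Q_h$. The parameters satisfy $\zeta\le\tau$ and $4K\theta\le\tau$.

By (N2), $|Z_h|\le d(\tau)$ at all times. So Algorithm 1 returns within $M$ epochs, and $|\Psi|\le M$. The stated cost bounds follow from this and Section 3.1.

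Call an epoch *faithful* if, for every $h$ and $g\in\mathcal G_h$,
$$\max_{\pi\in\Psi}\mathbb E^\pi g(z_h)^2\le\beta\quad\Longrightarrow\quad|g(z)|\le3\tau\text{ for all }z\text{ that are not novel}.$$
The next lemma uses a relation between disagreement and eluder dimension of the kind studied by Foster et al. (2021).

**Lemma 2.** With probability at least $9/10$, all epochs are faithful.

**Proof.** For a policy $\pi$, let $\mathrm{Dis}_h(\pi)$ be the set of $z$ for which some $g\in\mathcal G_h$ has $\mathbb E^\pi g(z_h)^2\le\beta$ and $|g(z)|>\tau'$. Let $p$ be its probability under $\pi$, and put $m=2d(\tau')+1$.

Suppose $p>2m\beta/\tau'^2$. Draw $z^1,\dots,z^m$ independently from the law of $z_h$ conditioned on this set, with witnesses $g_1,\dots,g_m$. For each $i$,
$$\mathbb E\sum_{j\ne i}g_i(z^j)^2\le m\beta/p<\tau'^2/2 .$$
By Markov's inequality, $z^i$ is $\tau'$-independent of all the other points with probability at least $1/2$. Some outcome therefore has more than $d(\tau')$ such points, which is impossible. Hence
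$$p\le\frac{6d(\tau')\beta}{\tau'^2}=\frac1{10MHn}.$$

With probability at least $9/10$, then, no pair visited in the $n$ test episodes of any epoch lies in the set $\mathrm{Dis}_h$ of the policy that visited it. Every member of $Z_h$ was visited in such an episode by a policy now in $\Psi$. So any $g$ as in the definition of faithfulness satisfies $\sum_{Z_h}g^2\le d(\tau)\tau'^2=\tau^2/2$. The claim follows from (N1). ∎

In a given round, define the *shortfall*
$$e_h(z)=\big(Q_h(z)-U_h(z)-2\tau\big)_+,\qquad e_{H+1}=0 .$$
It vanishes at novel pairs.

**Lemma 3.** Suppose the epoch is faithful, and that either $h=H$ or $\mathbb E_{\nu_{h+1}}e_{h+1}\le4\theta$. Then every $z$ in layer $h$ that is not novel satisfies
$$\mathbb E\big[r_h+V_{h+1}(x_{h+1})\mid z\big]\ge Q_h(z)-7\tau-\mathbb E\Big[\min_ae_{h+1}(x_{h+1},a)\,\Big|\,z\Big].$$

**Proof.** The case $h=H$ is immediate. Otherwise, for $x\in\mathcal X_{h+1}$, let $v(x)$ be $V_{h+1}(x)+2\tau$ clipped to the interval $[\min_aQ_{h+1}(x,a),\,V_{h+1}^\circ(x)]$. Mixing $\pi^\circ$ with the worst action at each such $x$ gives a policy $\pi'$ with $V_{h+1}^{\pi'}=v$. This policy agrees with $\pi^\circ$ in all other layers.

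Since $V_{h+1}(x)\ge U_{h+1}(x,a)$ for every $a$, we have
$$0\le V_{h+1}^\circ(x)-v(x)\le\sum_ae_{h+1}(x,a), \tag{5}$$
$$v(x)\le V_{h+1}(x)+2\tau+\min_ae_{h+1}(x,a). \tag{6}$$

Let $G=Q_h-Q_h^{\pi'}$, so that $G(z)=\mathbb E[(V_{h+1}^\circ-v)(x_{h+1})\mid z]\in[0,1]$. By (5), every $\pi\in\Psi$ has
$$\mathbb E^\pi G(z_h)^2\le\mathbb E^\pi G(z_h)\le MK\,\mathbb E_{\nu_{h+1}}e_{h+1}\le\beta/4 .$$

Local realizability gives $g\in\mathcal G_h$ with $\|g-G\|_\infty\le2\zeta\le\sqrt\beta/2$. Thus $\mathbb E^\pi g(z_h)^2\le\beta$ for all $\pi\in\Psi$, and faithfulness gives $G(z)\le3\tau+2\zeta\le5\tau$. That is,
$$\mathbb E[r_h+v(x_{h+1})\mid z]\ge Q_h(z)-5\tau .$$
Combining this with (6) proves the lemma. ∎

Let $q(\pi)$ be the probability that $\pi$ visits a novel pair.

**Lemma 4.** Condition on the history before a faithful epoch. With probability at least $1-1/(10M)$, Algorithm 2 returns $\bar\pi$ with
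$$J(\pi^\circ)-J(\bar\pi)\le12H\tau+Hq(\bar\pi).$$

**Proof.** Let $\gamma_{t,h}$ be the gain given to learner $h$ in round $t$, and put
$$X_t=\sum_h\Big(\gamma_{t,h}(f_h^\circ)-\frac1B\sum_i\gamma_{t,h}(f_{h,i})\Big).$$
Let $\mathbb E_t$ condition on the past, the current ensembles, and the estimate of $\Delta_t$. It averages over the data used in step 3 or step 4.

*Concentration.* Each of the following three events fails with probability at most $1/(30M)$.

First, every estimate of $\Delta_t$ is accurate to within $\theta$, by Hoeffding's inequality.

Second, the ensemble average of each $\gamma_{t,h}$ is within $\eta$ of its mean under the learner's distribution. To see this, imagine that every round draws both the repair samples and a rollout. Given the past, the repair state and the rollout state in layer $h$ are independent of the ensemble of layer $h$, because the rollout state depends only on earlier layers.

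So the Dvoretzky–Kiefer–Wolfowitz inequality applies at all $2K$ pairs involving these two states. At each pair, the empirical distribution function of the $f_{h,i}(z)$ is uniformly within $\eta/3$ of the true one, except with probability $2e^{-2B\eta^2/9}$. Since $\gamma(f)=w\int_l^u\mathbf 1\{f(z)>y\}\,dy$, this controls all ramps at that pair. A union bound over $2NHK$ pairs gives the claim.

Third, $|X_t|\le3H$, so the maximal Azuma–Hoeffding inequality gives
$$\sum_{s\le t}(\mathbb E_sX_s-X_s)\le3H\sqrt{2N\log(30M)}\quad\text{for all }t .$$

Assume all three events hold. By Theorem 1, the bound $N\le6HL/\theta$, and the choices of $\eta$ and $L$,
$$\sum_{s\le t}\mathbb E_sX_s\le H\Big(2\eta N+C+3\sqrt{2N\log(30M)}\Big)\le H\kappa L\quad\text{for all }t. \tag{7}$$

*Repair rounds.* For each $z$, keep a multiset of $L$ numbers, initially all equal to $1$. Its maximum is $W_h(z)$, and a repair replaces this maximum by $U_h(z)$ if the latter is smaller. The sum of the multiset then falls by $(W_h(z)-U_h(z))_+$. All entries lie in $[-\tau,1]$, so
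$$\sum_{\text{repairs }s}\Delta_s\le2HL .$$
Each repair has $\Delta_s>\theta$, so there are at most $2HL/\theta$ repairs. Since $N\ge2HL/\theta+T$, the epoch completes $T$ rollouts.

The repair gain of a predictor $f$ at $z$ is zero if $z$ is novel. Otherwise it is at most
$$(W_h(z)-U_h(z))_+\,\psi(f(z)-U_h(z)).$$
By (1), the expected gain of the ensembles in a repair round $s$ is therefore at most $\kappa\Delta_s$.

The repair gain of $f_h^\circ$ at $z$ is exactly the increase in $\sum_y(f_h^\circ(z)-\tau-y)_+$, where $y$ ranges over the multiset. This sum starts at zero. It is always at least $L(Q_h(z)-2\tau-W_h(z))_+$. Define
$$w_t=\sum_h\mathbb E_{\nu_h}(Q_h-2\tau-W_h)_+$$
using the ceilings at the start of round $t$. Then
$$\sum_{\text{repairs }s<t}\mathbb E_sX_s\ge Lw_t-2H\kappa L. \tag{8}$$

*Rollout rounds.* Call a rollout round *good* if $\sum_h\mathbb E_{\nu_h}e_h\le4\theta$. In a good round $t$, Lemma 3 shows that whenever $z_h$ is not novel,
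$$\mathbb E_t[\delta_h\mid z_h]\ge f_h^\circ(z_h)-U_h(z_h)-\mathbb E_t[e_{h+1}(z_{h+1})\mid z_h].$$
Since $0\le\psi\le1$ and $y\psi(y)\ge(y-\tau)_+$, it follows that
$$\mathbb E_t[\gamma_{t,h}(f_h^\circ)\mid z_h]\ge e_h(z_h)-\mathbb E_t[e_{h+1}(z_{h+1})\mid z_h].$$
This also holds at novel pairs, where the gain and $e_h$ are both zero. The right side telescopes in expectation, so the total expected gain of the $f_h^\circ$ is nonnegative.

By (1), the total gain of the ensembles is $\kappa$ times the sum of $\delta_h$ over the steps that are not novel. Each $\delta_h$ is at least $-1$. Because $\pi_t$ is greedy,
$$\sum_h\delta_h=\sum_hr_h+8H\tau-V_1(x_1).$$
Moreover $V_1(x)\ge V_1^\circ(x)-2\tau-\sum_ae_1(x,a)$, so
$$\mathbb E_tV_1(x_1)\ge J(\pi^\circ)-2\tau-4K\theta\ge J(\pi^\circ)-3\tau .$$
Every good round therefore satisfies
$$\mathbb E_tX_t\ge\kappa\big(J(\pi^\circ)-J(\pi_t)-11H\tau-Hq(\pi_t)\big)\ge-3H\kappa. \tag{9}$$

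*All rollouts are good.* Suppose this holds before a rollout round $t$. Combining (7), (8), and (9) gives $Lw_t\le3H\kappa(L+T)$, so
$$w_t\le12H\kappa/\tau=\theta .$$
The round is a rollout, so $\Delta_t\le3\theta$. Hence $\sum_h\mathbb E_{\nu_h}e_h\le w_t+\Delta_t\le4\theta$, which completes the induction.

Finally, apply (7), (8), and (9) at the end of the epoch and drop the nonnegative term $Lw_t$. This gives
$$\sum_{\text{rollouts }t}\big(J(\pi^\circ)-J(\pi_t)-11H\tau-Hq(\pi_t)\big)\le3HL=H\tau T .$$
Dividing by $T$ proves the lemma. ∎

**Proof of Theorem 3.** If $q(\bar\pi)>\tau$, the $n$ test episodes miss all novel pairs with probability at most $e^{-n\tau}\le1/(10M)$. Take a union bound over the $M$ epochs and combine it with Lemmas 2 and 4. With probability at least $7/10$, the returned policy has $q(\hat\pi)\le\tau$ and
$$J(\pi^\circ)-J(\hat\pi)\le13H\tau\le\epsilon .$$
∎
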